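\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{coll}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{cond}{Condition}
\newtheorem{rema}{Remark}[section]
\newcommand{\T}{\mathrm{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\I}{\mathcal{I}}

\title{\bf Multifold Cross-Validation Model Averaging for Generalized Additive Partial Linear Models:\\ A Short Optimality Proof and a High-Leverage Exception}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multifold cross-validation (CV) is an inexpensive way to weight competing generalized additive partial linear models. Chen, Liao, Xu and Yang gave seven regularity conditions for the CV weights to be asymptotically optimal in Kullback--Leibler loss when every candidate model is misspecified. We prove their theorem in three short steps, using convexity, the Cauchy--Schwarz inequality and one moment calculation. The main device is to control each full-sample estimator through a single fold chosen by the pigeonhole principle. When the number of covariates is fixed, no further condition is needed, and the spline dimensions and the number of candidate models may diverge. The proof also bounds the excess loss and relaxes the limit on the number of models. It covers a diverging number of covariates under a design bound that standardized covariates satisfy. Some such bound is necessary: in a high-leverage example with a diverging number of covariates, all seven conditions hold and the loss ratio tends to $5/4$.
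\end{abstract}

\section{Introduction}

A generalized additive partial linear model (GAPLM) lets some covariates act linearly and the others through unknown smooth functions. Fitting one requires a choice of covariates and of spline spaces. Model averaging (MA) replaces that choice by a weighted combination of candidate fits. A weighting rule is asymptotically optimal if its loss, divided by the smallest loss attainable with any weights, tends to one in probability.

For linear regression, such results were obtained by \citet{Hansen2007} and \citet{Wan2010} for the Mallows criterion, and by \citet{HR2012} for leave-one-out cross-validation (CV). \citet{Zhang2016} and \citet{AL2017} treated generalized linear models under the Kullback--Leibler (KL) loss. The corresponding result for GAPLMs with multifold CV is Theorem 3.1 of \citet{Chen2023}, which is the subject of this paper. We refer throughout to their arXiv version of December 2022. Their proof is in a supplement that was not available to us, and we use none of their results.

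More recent theories cover general losses. \citet{Yu2025} use stochastic equicontinuity under Lipschitz conditions. \citet{Wan2025} use symmetrization and Rademacher complexity with sub-Gaussian random designs. \citet{Yu2026} study a penalized criterion under Bernstein moment conditions. These hypotheses are not among those of \citet{Chen2023}, and the tools are not needed for their theorem.

Several parts of our argument are known. Comparing the loss and the criterion with the loss at the pseudo-true parameters is the approach of \citet{Zhang2016} and, for $K$-fold CV, of \citet{ZL2023}. In an exponential family the noise enters the log-likelihood linearly, so it need only be bounded at the vertices of the weight simplex; see \citet{Rigollet2012}. The moment bound that we use, and prove, is a special case of the inequality of \citet{Whittle1960}.

One obstacle remains after these reductions. The full-sample estimators must be close to their pseudo-true values simultaneously in all $M$ models. The conditions give only a second moment for each model, and a union bound costs a factor $M^{1/2}$, which is in general too large. We observe that each model has some fold with a small score. Deleting that fold hardly moves the estimator, and the conditions already control the fold-deleted estimators. Hence we need neither an expansion for every fold nor a maximal inequality for score vectors.

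This paper makes three contributions.
\begin{enumerate}
\item We give a short, self-contained proof of asymptotic optimality under the seven conditions of \citet{Chen2023}. The number $p$ of covariates may be fixed, or may diverge subject to the design bound \eqref{design}.
\item In the same setting, we obtain a bound on the excess loss in which the model dimension and the number of models enter additively. This weakens the seventh condition.
\item The original theorem lets the spline dimensions and $M$ diverge, and does not say whether $p$ may. We show that it is false if $p$ diverges with no restriction beyond the seven conditions. Thus \eqref{design}, which is automatic for fixed $p$, cannot simply be omitted.
\end{enumerate}

Section 2 describes the estimator, and Section 3 states the conditions and results. Section 4 treats model screening, and Section 5 concludes. Both theorems are proved in the Supplementary Material that follows.

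\section{Model Averaging for GAPLMs}

Let $y_1,\ldots,y_n$ be independent, with densities
$$
f(y_i\mid\eta_i,\phi)=\exp\left(\frac{y_i\eta_i-b(\eta_i)}{\phi}+c(y_i,\phi)\right),\qquad
\eta_i=\beta_0+\sum_{j=1}^{d_1}h_j(x_{ij})+\sum_{j=d_1+1}^{p}\beta_jx_{ij}.
$$
The covariates are nonstochastic, $\phi>0$ is a known constant, and $b$ is convex and smooth on an open interval of natural parameters. Functions act on vectors coordinatewise. Write $\mu=E(y)=b'(\eta)$ and $\varepsilon=y-\mu$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $C$ is a generic constant.

The functions $h_j$ are approximated in normalized B-spline bases. All that we need from the normalization is that a basis $\Phi$ with $v$ elements satisfies $\|\Phi(x)\|^2\le Cv$. This is true of the usual basis, whose elements are nonnegative with sum at most one. It remains true if that basis is multiplied by $v^{1/2}$.

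\subsection{Candidate Models and Weight Choice}

Each of the $M$ candidate models has an intercept, spline bases for some covariates, and linear terms for some others. Let $Z_k$ be the $n\times D_k$ design matrix of model $k$, and put $D=\max_kD_k$. Both $M$ and $D$ may diverge.

Divide the sample into $K\ge2$ folds $\I_1,\ldots,\I_K$ of size $m=n/K$. A subscript $s$ selects the rows in $\I_s$, and a subscript $-s$ deletes them. For model $k$, let $\hat\beta_k$ and $\hat\beta_{k,-s}$ be the maximum likelihood estimators from the full sample and from the sample without $\I_s$. Let $\beta_k^0$ be the pseudo-true parameter, which minimizes the KL divergence from the true distribution. The fitted, held-out and pseudo-true predictors are
$$
\hat\eta_k=Z_k\hat\beta_k,\qquad
(\tilde\eta_k)_s=Z_{k,s}\hat\beta_{k,-s}\quad(s=1,\ldots,K),\qquad
\eta_k^0=Z_k\beta_k^0 .
$$
As the procedure presupposes, these exist and their coordinates are natural parameters.

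For $w$ in $\W=\{w\in[0,1]^M:\sum_kw_k=1\}$, put $\hat\eta(w)=\sum_kw_k\hat\eta_k$, and define $\tilde\eta(w)$ and $\eta^0(w)$ in the same way. The weight vector $\hat w$ is any maximizer over $\W$ of
$$
CV(w)=\sum_{i=1}^n\log f(y_i\mid\tilde\eta_i(w),\phi),
$$
and the MA estimator is $\hat\eta(\hat w)$.

\section{Theoretical Results for Model Averaging}

The KL divergence of a predictor $\theta$ from the truth is
$$
L(\theta)=\phi^{-1}\sum_{i=1}^n\{b(\theta_i)-b(\eta_i)-\mu_i(\theta_i-\eta_i)\}.
$$
The loss, the risk and the smallest risk are
$$
KL(w)=L(\hat\eta(w)),\qquad R(w)=E\{KL(w)\},\qquad \xi_n=\inf_{w\in\W}R(w).
$$
Let $H_k(\beta)=Z_k^\T\,\mathrm{diag}\{b''(Z_k\beta)\}Z_k$, and let $H_{k,-s}(\beta)$ be the same matrix formed from $Z_{k,-s}$.

\subsection{Asymptotic Optimality}

The following are Conditions 1--7 of \citet{Chen2023} in our notation. We write $n$ for $n-m$ in rates, since $n/2\le n-m\le n$. As usual, a uniform $O_p$ bound is a bound on the supremum, and ``between'' includes the endpoints. Limits are taken as $n\to\infty$.

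\begin{cond}\label{c1}
$\|\mu\|^2\le Cn$. For every $\bar\eta(w)$ lying coordinatewise between $\hat\eta(w)$ and $\eta^0(w)$,
$$
\sup_{w\in\W}\|b'(\bar\eta(w))\|^2=O_p(n),\qquad \sup_{w\in\W}E\|b'(\bar\eta(w))\|^2\le Cn .
$$
The first of these two bounds also holds between $\hat\eta(w)$ and $\tilde\eta(w)$.
\end{cond}

\begin{cond}\label{c2}
$\|Z_k\|^2$ and $\|Z_{k,-s}\|^2$ are at most $CnD_k$. Uniformly in $k$, $s$ and $\bar\beta$ between $\hat\beta_{k,-s}$ and $\hat\beta_k$, we have $\|H_{k,-s}(\bar\beta)^{-1}\|=O_p(1/n)$. Uniformly in $k$ and $\bar\beta$ between $\hat\beta_k$ and $\beta_k^0$, we have $\|H_k(\bar\beta)^{-1}\|=O_p(1/n)$.
\end{cond}

\begin{cond}\label{c3}
$\max_kE\|\hat\beta_k-\beta_k^0\|^2\le CD/n$ and $\max_{k,s}\|\hat\beta_{k,-s}-\beta_k^0\|^2=O_p(D/n)$.
\end{cond}

\begin{cond}\label{c4}
$D/n^{1/2}\to0$ and $m\le Cn^{1/2}$.
\end{cond}

\begin{cond}\label{c5}
$\max_k\|\eta-\eta_k^0\|^2\le Cn$ and $\max_k\|\eta_k^0\|^2\le Cn$.
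\end{cond}

\begin{cond}\label{c6}
$\max_iE(\varepsilon_i^{4C^*})\le C$ for a fixed integer $C^*\ge1$.
\end{cond}

\begin{cond}\label{c7}
$M^{1/(2C^*)}Dn^{1/2}/\xi_n\to0$.
\end{cond}

Conditions \ref{c1}--\ref{c6} are regularity requirements, and Condition \ref{c7} quantifies the misspecification of the candidate models. When $p$ is fixed, Condition \ref{c2} implies
\begin{equation}\label{design}
\max_k\sum_{s=1}^K\|Z_{k,s}\|^2\le CnD .
\end{equation}
Indeed, the sum is at most the sum of the squared entries of $Z_k$. The intercept and the spline columns together contribute at most $CnD$. Each of the at most $p$ linear columns contributes at most $\|Z_k\|^2\le CnD$.

\begin{theo}\label{main}
Suppose that Conditions \ref{c1}--\ref{c6} hold, and that $p$ is fixed or, more generally, that \eqref{design} holds. Put $r_n=n^{1/2}(D+M^{1/(4C^*)})$. Then
\begin{equation}\label{rate}
KL(\hat w)=\xi_n+O_p(r_n),\qquad \inf_{w\in\W}KL(w)=\xi_n+O_p(r_n).
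\end{equation}
Consequently, under Condition \ref{c7}, or merely if $r_n/\xi_n\to0$,
$$
\frac{KL(\hat w)}{\inf_{w\in\W}KL(w)}\to1\quad\text{in probability}.
$$
\end{theo}

Theorem \ref{main} gives the optimality asserted by \citet{Chen2023}. It also shows that choosing the weights by CV costs only $O_p(r_n)$ in loss.

\begin{rema}
Suppose that $\xi_n$ has order $n$ and $D$ has order $n^{1/2-\vartheta}$, where $0<\vartheta\le1/2$. Condition \ref{c7} then allows $M=o(n^{2C^*\vartheta})$. The requirement $r_n/\xi_n\to0$ allows $M=o(n^{2C^*})$, whatever the value of $\vartheta$.
\end{rema}

\subsection{A Diverging Number of Covariates}

The argument for \eqref{design} remains valid for diverging $p$ if the number of linear terms in a candidate model is bounded. It is also valid if the linear covariates satisfy $\sum_ix_{ij}^2\le Cn$, as bounded or standardized covariates do. Alternatively, \eqref{design} follows if the norm bound in Condition \ref{c2} is imposed on the held-out folds, in the form $\|Z_{k,s}\|^2\le CmD_k$. Theorem \ref{main} therefore covers all these cases. Without any such restriction, optimality can fail.

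\begin{theo}\label{counter}
There is a sequence of Gaussian linear models with $M=m=2$ and $p$ of order $n^{1/3}$ in which both candidate models are misspecified, Conditions \ref{c1}--\ref{c7} hold, and
$$
\frac{KL(\hat w)}{\inf_{w\in\W}KL(w)}\to\frac54\quad\text{in probability}.
$$
\end{theo}

The example has a few folds of very high leverage. The sensitivity of CV to leverage is classical, and \citet{Li1987} and \citet{HR2012} impose conditions on it. Theorem \ref{counter} shows that Conditions \ref{c1}--\ref{c7} do not control it adequately when $p$ diverges.

\section{Model Averaging after Model Screening}

Screening replaces $\W$ by a nonempty subset $\W_S$ that may depend on the data. Let $\hat w^S$ maximize $CV$ over $\W_S$. \citet{Chen2023} call the screening asymptotically lossless when
\begin{equation}\label{all}
\inf_{w\in\W_S}KL(w)-\inf_{w\in\W}KL(w)=o_p(\xi_n).
\end{equation}

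\begin{coll}
Suppose that Conditions \ref{c1}--\ref{c6}, \eqref{design} and \eqref{all} hold, and that $r_n/\xi_n\to0$. Then $KL(\hat w^S)/\inf_{w\in\W}KL(w)\to1$ in probability.
\end{coll}

Indeed, the approximations \eqref{three} below are uniform over $\W$, so $KL(\hat w^S)=\inf_{\W_S}KL+O_p(r_n)$. Now apply \eqref{all} and \eqref{rate}. For screening by distance correlation, this is the conclusion of Theorem 4.2 of \citet{Chen2023}.

\section{Conclusion}

Under Conditions \ref{c1}--\ref{c6} and the design bound \eqref{design}, the loss, the risk and the centered negative CV criterion all lie within $O_p(r_n)$ of one deterministic function of the weights. Asymptotic optimality follows as soon as $r_n=o(\xi_n)$. The design bound is automatic for fixed $p$ and cannot be dropped for diverging $p$. Like the original theorem, ours assumes the estimation rates in Condition \ref{c3}. We have not examined whether the rate $r_n$ is sharp.

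\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\appendix

\section{Proof of Theorem \ref{main}}

All $O_p$ bounds below are uniform in $k$ and $w$. By Condition \ref{c6}, $\|\varepsilon\|=O_p(\sqrt n)$.

\medskip\noindent\textbf{Step 1: the predictors.} We show that
\begin{equation}\label{pred}
\|\tilde\eta_k-\eta_k^0\|=O_p(D),\qquad \|\hat\eta_k-\eta_k^0\|=O_p(D).
\end{equation}
By Condition \ref{c3}, $\delta=\max_{k,s}\|\hat\beta_{k,-s}-\beta_k^0\|$ is $O_p(\sqrt{D/n})$. The first bound follows from \eqref{design}, because $\|\tilde\eta_k-\eta_k^0\|^2\le\delta^2\sum_s\|Z_{k,s}\|^2$.

For the second, let $e=y-b'(\hat\eta_k)$, which has norm $O_p(\sqrt n)$ by Condition \ref{c1}. Choose the fold $s$ for which $\|Z_{k,s}^\T e_s\|$ is smallest. By the Cauchy--Schwarz inequality, \eqref{design} and $n/K=m\le C\sqrt n$,
$$
\|Z_{k,s}^\T e_s\|\le\frac1K\sum_{t=1}^K\|Z_{k,t}\|\,\|e_t\|\le\frac{\sqrt{CnD}\,\|e\|}{K}=O_p(\sqrt{nD}).
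$$
Subtracting the likelihood equations for $\hat\beta_k$ and $\hat\beta_{k,-s}$ gives
$$
Z_{k,-s}^\T\{b'(Z_{k,-s}\hat\beta_k)-b'(Z_{k,-s}\hat\beta_{k,-s})\}=Z_{k,s}^\T e_s .
$$
Take the inner product with $u=\hat\beta_k-\hat\beta_{k,-s}$. The scalar mean value theorem gives $u^\T H_{k,-s}(\bar\beta)u=u^\T Z_{k,s}^\T e_s$ for some $\bar\beta$ between the two estimators. By Condition \ref{c2},
$$
\|u\|\le\|H_{k,-s}(\bar\beta)^{-1}\|\,\|Z_{k,s}^\T e_s\|=O_p(\sqrt{D/n}),
$$
and so $\|\hat\eta_k-\eta_k^0\|\le\|Z_k\|(\|u\|+\delta)=O_p(D)$.

\medskip\noindent\textbf{Step 2: the noise.} Let $q=4C^*$. For a deterministic vector $a$, expand $E(a^\T\varepsilon)^q$ and group the terms by the partition of the $q$ factors into blocks with equal indices. A partition with a singleton block contributes zero. By Condition \ref{c6}, any other contributes at most $C\prod_B\sum_i|a_i|^{|B|}\le C\|a\|^q$, where $B$ runs over its blocks. Condition \ref{c5} now gives $E\max_k|\varepsilon^\T\eta_k^0|^q\le CMn^{q/2}$. Together with \eqref{pred}, this yields
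\begin{equation}\label{noise}
|\varepsilon^\T\tilde\eta(w)|\le\max_k|\varepsilon^\T\eta_k^0|+\|\varepsilon\|\max_k\|\tilde\eta_k-\eta_k^0\|=O_p(r_n).
\end{equation}

\medskip\noindent\textbf{Step 3: the comparison.} For a random variable $A_n$ that does not depend on $w$,
$$
A_n-CV(w)=L(\tilde\eta(w))-\phi^{-1}\varepsilon^\T\tilde\eta(w).
$$
The function $L$ is convex, with gradient $\phi^{-1}(b'(\theta)-\mu)$. The tangent inequalities at $\theta$ and $\theta'$ therefore give
\begin{equation}\label{convex}
\phi\,|L(\theta)-L(\theta')|\le\big(\|\mu\|+\|b'(\theta)\|+\|b'(\theta')\|\big)\,\|\theta-\theta'\| .
\end{equation}
Take $\theta'=\eta^0(w)$, and $\theta=\hat\eta(w)$ or $\tilde\eta(w)$. The two factors on the right are $O_p(\sqrt n)$ by Condition \ref{c1} and $O_p(D)$ by \eqref{pred}. For $\theta=\hat\eta(w)$ we can also take expectations in \eqref{convex}, using the Cauchy--Schwarz inequality. The first factor has second moment at most $Cn$ by Condition \ref{c1}. The second has second moment at most $\sum_kw_k\|Z_k\|^2E\|\hat\beta_k-\beta_k^0\|^2\le CD^2$ by Conditions \ref{c2} and \ref{c3}. Writing $G(w)=L(\eta^0(w))$ and using \eqref{noise}, we obtain, uniformly on $\W$,
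\begin{equation}\label{three}
KL=G+O_p(r_n),\qquad A_n-CV=G+O_p(r_n),\qquad R=G+O(r_n).
\end{equation}
The third relation gives $\inf G=\xi_n+O(r_n)$, and the second gives $G(\hat w)=\inf G+O_p(r_n)$. The first then gives \eqref{rate}. The ratio tends to one when $r_n/\xi_n\to0$, and Condition \ref{c7} implies this because $r_n\le2M^{1/(2C^*)}Dn^{1/2}$. \qed

\section{Proof of Theorem \ref{counter}}

\noindent\textbf{The design.} Let $y_i\sim N(\eta_i,1)$, so that $b(\theta)=\theta^2/2$ and $\phi=1$. Let $n=6d^3+2d$, where the integer $d$ tends to infinity. Each fold has two observations, whose covariates and means are negatives of each other. The table describes the first observation of each fold, with $j=1,\ldots,d$.
\begin{center}
\begin{tabular}{cccc}
\hline\hline
Type & Number of folds & Nonzero covariate among $x_0,\ldots,x_d$ & $\eta_i$\\\hline
$\mathrm A$ & $d^3$ & $x_0=1$ & $1$\\
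$\mathrm B$ & $d^3$ & none & $1$\\
$\mathrm C_j$ & $d^2$ & $x_j=d^{1/2}$ & $d^{-1/2}$\\
$\mathrm H_j$ & $1$ & $x_j=d^2$ & $0$\\
\hline\hline
\end{tabular}
\end{center}
One further covariate equals $\eta_i$, so the true model is linear and $p=d+2$. Model 1 contains only the intercept. Model 2 contains the intercept and $x_0,\ldots,x_d$, so $D=d+2$.

\medskip\noindent\textbf{The estimators.} The columns of $Z_2$ are orthogonal on every union of folds. Thus, in the full sample and in each training sample, the estimated coefficient of a column $x$ is normal with mean $x^\T\eta/\|x\|^2$ and variance $\|x\|^{-2}$. Specifically:
\begin{itemize}
\item the intercept and the coefficient of $x_0$ have means $0$ and $1$, and variances $O(d^{-3})$;
\item if $\mathrm H_j$ is retained, the coefficient of $x_j$ has mean $O(d^{-2})$ and variance $O(d^{-4})$;
\item if $\mathrm H_j$ is deleted, that coefficient has mean $1/d$ and variance $O(d^{-3})$.
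\end{itemize}
Let $u_A$ equal $(1,-1)$ on each fold of type A, let $u_B$ equal $(1,-1)$ on each fold of type B, and let $u_H$ equal $(d,-d)$ on each $\mathrm H_j$. Each vector vanishes elsewhere. The three are orthogonal, and each has squared length $2d^3$.

Every fitted or held-out value involves the intercept and at most one slope. By the list above, the coordinates of
\begin{equation}\label{rem}
\hat\eta_1,\qquad \tilde\eta_1,\qquad \hat\eta_2-u_A,\qquad \tilde\eta_2-u_A-u_H
\end{equation}
have second moments $O(d)$ on the folds $\mathrm H_j$ and $O(d^{-3})$ elsewhere. Hence each vector in \eqref{rem} has expected squared length $O(d^2)$. Also, $\|\eta-u_A-u_B\|^2=2d^2$.

\medskip\noindent\textbf{The conditions.} The vectors $\eta$, $\hat\eta_k$, $\tilde\eta_k$ and $\eta_k^0=E\hat\eta_k$ all have expected squared length $O(n)$. Since $b'$ is the identity and $M=2$, Conditions \ref{c1} and \ref{c5} hold. All full-sample and training Gram matrices are diagonal with entries between $d^3$ and $Cd^4$. This gives Condition \ref{c2} and the first part of Condition \ref{c3}.

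There are $O(d^4)$ estimated coefficients in all. By the Gaussian tail bound, they are simultaneously within $O_p(\sqrt{\log d})$ standard deviations of their means. Therefore
$$
\max_{k,s}\|\hat\beta_{k,-s}-\beta_k^0\|^2=O(d^{-2})+O_p(d^{-3}\log d)=O_p(D/n),
$$
which completes Condition \ref{c3}. Conditions \ref{c4} and \ref{c6} are immediate.

Finally, $u_B$ is orthogonal to every column of $Z_2$, and $\eta^\T u_B=\|u_B\|^2$. Hence $KL(w)=\|\eta-\hat\eta(w)\|^2/2\ge d^3$ for all $w$. Both models are thus misspecified, and Condition \ref{c7} holds because $Dn^{1/2}=O(d^{5/2})$.

\medskip\noindent\textbf{The limit.} Write $w=(1-t,t)^\T$. The norm of $\varepsilon$ and its inner products with $u_A$, $u_B$ and $u_H$ are $O_p(d^{3/2})$. The vectors in \eqref{rem} and $\eta-u_A-u_B$ have norms $O_p(d)$. It follows that, uniformly in $t\in[0,1]$,
\begin{align*}
KL(w)&=d^3\{1+(1-t)^2+o_p(1)\},\\
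\tfrac12\|y-\tilde\eta(w)\|^2-\tfrac12\|\varepsilon\|^2&=d^3\{1+(1-t)^2+t^2+o_p(1)\}.
\end{align*}
The CV weights minimize the second expression, so $\hat w_2\to1/2$ in probability. The first expression then gives $KL(\hat w)/d^3\to5/4$ and $\inf_{\W}KL/d^3\to1$ in probability. \qed

\begin{thebibliography}{99}

\bibitem[Ando and Li(2017)]{AL2017}
Ando, T. and Li, K.-C. (2017). A weight-relaxed model averaging approach for high-dimensional generalized linear models. \emph{Annals of Statistics} 45, 2654--2679.

\bibitem[Chen et~al.(2023)]{Chen2023}
Chen, Z., Liao, J., Xu, W. and Yang, Y. (2023). Multifold cross-validation model averaging for generalized additive partial linear models. \emph{Journal of Computational and Graphical Statistics}, doi:10.1080/10618600.2023.2174127. Preprint on arXiv, December 2022.

\bibitem[Hansen(2007)]{Hansen2007}
Hansen, B. E. (2007). Least squares model averaging. \emph{Econometrica} 75, 1175--1189.

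\bibitem[Hansen and Racine(2012)]{HR2012}
Hansen, B. E. and Racine, J. S. (2012). Jackknife model averaging. \emph{Journal of Econometrics} 167, 38--46.

\bibitem[Li(1987)]{Li1987}
Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. \emph{Annals of Statistics} 15, 958--975.

\bibitem[Rigollet(2012)]{Rigollet2012}
Rigollet, P. (2012). Kullback--Leibler aggregation and misspecified generalized linear models. \emph{Annals of Statistics} 40, 639--665.

\bibitem[Wan et~al.(2010)]{Wan2010}
Wan, A. T. K., Zhang, X. and Zou, G. (2010). Least squares model averaging by Mallows criterion. \emph{Journal of Econometrics} 156, 277--283.

\bibitem[Wan et~al.(2025)]{Wan2025}
Wan, Z., Fang, F. and Jiang, B. (2025). High-dimensional model averaging via cross-validation. arXiv:2506.08451.

\bibitem[Whittle(1960)]{Whittle1960}
Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. \emph{Theory of Probability and Its Applications} 5, 302--305.

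\bibitem[Yu et~al.(2026)]{Yu2026}
Yu, D., Li, W. and Zhang, X. (2026). Optimal model averaging for high-dimensional models and scaling law. arXiv:2612.20667.

\bibitem[Yu et~al.(2025)]{Yu2025}
Yu, D., Zhang, X. and Liang, H. (2025). Unified optimal model averaging with a general loss function based on cross-validation. \emph{Journal of the American Statistical Association}, doi:10.1080/01621459.2025.2487215.

\bibitem[Zhang and Liu(2023)]{ZL2023}
Zhang, X. and Liu, C.-A. (2023). Model averaging prediction by $K$-fold cross-validation. \emph{Journal of Econometrics} 235, 280--301.

\bibitem[Zhang et~al.(2016)]{Zhang2016}
Zhang, X., Yu, D., Zou, G. and Liang, H. (2016). Optimal model averaging estimation for generalized linear models and generalized linear mixed-effects models. \emph{Journal of the American Statistical Association} 111, 1775--1790.

\end{thebibliography}
\end{document}
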